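# Large Margin Hierarchical Classification: Regret Bounds Governed by the Bayes Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical classifier fits a score to every node of a class tree, although few nodes matter at any one input. The regret bound of Wang, Shen and Pan (2011) charges every pair of siblings with the entropy of a function class over the whole input space. We show that a node need be charged only on the region where it competes for the Bayes decision. The classifier is unchanged, and for ψ-learning no further assumption on the distribution is needed. For a narrow Gaussian kernel and a dominating class, the tree then enters through the average number of comparisons along the Bayes path. For a complete binary tree with $k$ leaves, this replaces $k-1$ by $\log_2k$. For every tree, the new estimation term is attained up to logarithms. A second inequality removes the contribution of the interiors of the Bayes regions. As a consequence, hierarchical ψ-learning attains, up to logarithms, the minimax rate $kn^{-s/(s+1)}$ for $k$ layered classes in the plane with boundaries of smoothness $s\ge3/2$.

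**Keywords:** class hierarchy, Gaussian kernel, metric entropy, minimax rate, ψ-learning

## 1. Introduction

Catalogues of gene functions and directories of documents arrange many categories in a tree. A given gene or document is a plausible member of only a few branches, so most of the tree should be irrelevant to classifying it. This matters most when the number $k$ of categories grows with the sample size $n$.

Wang, Shen and Pan (2011), henceforth WSP, introduced a margin adapted to a tree $\mathcal H$, together with a support vector machine (HSVM) and a ψ-learning method (HPSI). Their main result, Theorem 2, bounds the Bayes regret through an entropy integral. Their Lemma 2 makes the entropy proportional to the number $c(\mathcal H)\ge k-1$ of sibling pairs. The advantage over flat classification is then inferred by comparing upper bounds.

Related work falls into three groups. The first measures the complexity of all scores over the whole input space. It includes multiclass entropy bounds (Shen and Wang, 2007; Tarigan and van de Geer, 2008), dimension bounds for trees (Daniely et al., 2012) and Rademacher bounds for taxonomies (Babbar et al., 2013). These grow polynomially in $k$. The second obtains logarithmic dependence on $k$ from a norm constraint (Lei et al., 2019; Reeve and Kabán, 2020). Its estimation terms are polynomial in the norm, which is costly for the steep scores that ψ-learning needs. The third sharpens the binary theory of Gaussian kernels (Steinwart and Christmann, 2008; Hamm and Steinwart, 2021; Blaschzyk and Steinwart, 2022), and does not address the tree.

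This article strengthens the theorem of WSP by pruning the tree differently at each input, in the analysis only. Pruning lowers the surrogate loss, but it preserves a fixed share of the excess ψ-risk whenever each collapsed subtree is appreciably less probable than the best leaf. The entropy of each score is then needed only on part of the input space. We show that the resulting bound is sharp for every tree, and exhibit distributions on which the hierarchy reduces the regret by a factor of $k$, up to logarithms.

Section 2 recalls the method and Section 3 introduces pruned margins. Section 4 gives the theory and examples, and Section 5 discusses their limits. Assumptions and proofs are in the appendices.

## 2. Large Margin Hierarchical Classification

Let $\mathcal H$ have root $0$, non-root nodes $1,\dots,K$, and $k\ge2$ leaves. We write $par$, $chi$, $sib$ and $sub$ for parent, children, siblings and subtree, and $\mathcal N$ for the set of non-leaf nodes. A node with one child involves no comparison and is contracted, so $K\le2k-2$.

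We observe $n\ge2$ independent copies of $Z=(X,Y)$, with $X\in S\subset\mathbb R^q$ and $Y$ a leaf. Partial paths are covered by attaching an extra leaf to a parent. The empirical measure is $P_n$.

For a leaf $y$, let $path(y)$ consist of $y$ and its non-root ancestors. The margin of $a\in\mathbb R^K$ is
$$u_{min}(a,y)=\min\{a_t-a_{t'}:\ t\in path(y),\ t'\in sib(t)\},$$
and $k_y$ denotes the number of comparisons in this minimum. The top-down rule $d^H(a)$ moves repeatedly to the child with the highest score, breaking ties in a fixed order. Since distinct paths separate at a pair of siblings,
$$u_{min}(a,d^H(a))\ge0,\qquad u_{min}(a,y)+u_{min}(a,y')\le0\quad(y\ne y').\tag{1}$$
In particular, a leaf with positive margin is the predicted leaf.

Let $v\ge0$ be nonincreasing and put $V(f,z)=v(u_{min}(f(x),y))$. The estimator $\hat f$ is any global minimizer over a class $\mathcal F$ of
$$P_nV(f,\cdot)+\lambda J(f),\tag{2}$$
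where $J\ge0$ is a penalty. HSVM uses $v(u)=(1-u)_+$, and HPSI uses $\psi(u)=1\wedge(1-u)_+$. For linear and kernel scores we omit the sum-to-zero constraints of WSP, because centering a sibling group preserves margins and does not increase $J$.

Put $\eta_j(x)=P(Y\in sub(j)\mid X=x)$. The Bayes rule $\bar d(x)$ maximizes $\eta_y(x)$ over leaves, and $\bar\eta(x)$ is the maximum. *Bounded noise* means that $\bar\eta(x)-\eta_y(x)\ge c_0>0$ for all $x$ and all leaves $y\ne\bar d(x)$.

Fix $T\ge1$ and $\bar f$ with $d^H(\bar f)=\bar d$ and $V(\bar f,\cdot)\le T$. For the hinge and ψ losses we take $T=v(-1)$ and $\bar f(x)=\theta_{\bar d(x)}$, where $\theta_y$ is the indicator vector of $path(y)$. Then $V(\bar f,z)=T\,I(y\ne\bar d(x))$. Define
$$e(f,\bar f)=P(Y\ne d^H(f(X)))-P(Y\ne\bar d(X)),\qquad e_V(f,\bar f)=E\{V(f,Z)-V(\bar f,Z)\}.$$

The letter $c$ denotes positive constants that may change between occurrences. They depend only on $q$, $T$ and the constants in the stated assumptions, never on $n$, $\mathcal H$ or the tuning parameters.

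## 3. Pruned Margins

### 3.1 Margins with Respect to a Pruning

**Definition 1** *A pruning is a family $\mathcal S=(S_j)_{j\in\mathcal N}$ of measurable subsets of $S$, with $S_0\neq\emptyset$ and $S_j\subset S_{par(j)}$ for $j\ne0$.*

For $x\in S_0$, form a tree $\mathcal H_x$ by deleting the descendants of every $j\in\mathcal N$ with $x\notin S_j$. Each label $y$ lies at or below one leaf of $\mathcal H_x$. The margin of that leaf is
$$u^{\mathcal S}(f,z)=\min\{f_t(x)-f_{t'}(x):\ t\in path(y),\ t'\in sib(t),\ x\in S_{par(t)}\}.$$
The pruned excess loss and its mean are
$$\xi_f(z)=\begin{cases}T\wedge v(u^{\mathcal S}(f,z))-V(\bar f,z),&x\in S_0,\\ 1,&x\notin S_0,\end{cases}\qquad e_{\mathcal S}(f)=E\xi_f(Z).$$
Thus $|\xi_f|\le T$. Deleting comparisons can only raise a margin, so
$$\xi_f(z)\le V(f,z)-V(\bar f,z)+2T\,I(x\notin S_0).\tag{3}$$

The *trivial pruning* $S_j=S$ gives the truncated loss of WSP. The *Bayes pruning* is $\bar S_j=\{x:\bar d(x)\in sub(j)\}$.

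### 3.2 Pruning and Regret

For $0<\vartheta<1$, call $\mathcal S$ *admissible* if
$$\eta_j(x)\le\vartheta\,\bar\eta(x)\qquad\text{for all }j\in\mathcal N,\ x\in S_0\setminus S_j.$$
The sets $S_j=\{\eta_j>\vartheta\bar\eta\}$ are admissible for every distribution. They retain at most $1/(\vartheta\bar\eta(x))$ non-leaf nodes of each depth at $x$. If $\bar\eta$ exceeds $1/2$ by a constant, the Bayes pruning is admissible for a suitable $\vartheta$.

The next lemma verifies, after pruning, the first and second moment conditions stated as Assumptions A and B in Appendix A.

**Lemma 1** *(a) For the ψ loss, any admissible pruning and any $f$,*
$$e(f,\bar f)\le e_V(f,\bar f)\le\frac{e_{\mathcal S}(f)}{1-\vartheta},\qquad E\xi_f^2\le E\{V(f,Z)-V(\bar f,Z)\}^2+\frac{2e_{\mathcal S}(f)}{1-\vartheta}.$$
*Hence Assumption A holds with $\alpha=1$, and Assumption B passes from the trivial pruning to $\mathcal S$ with the same $\beta$. Under bounded noise, $\beta=1$.*

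*(b) For the hinge loss, suppose that $\bar S_j\cap S_0\subset S_j$ for all $j$, and that $P(2\bar\eta(X)-1\le t)\le ct^\kappa$ for some $\kappa>0$ and all $t>0$. Then Assumptions A and B hold with $\alpha=\beta=\kappa/(\kappa+1)$. If $2\bar\eta-1\ge c_0$, they hold with $\alpha=\beta=1$.*

Part (b) requires a dominating class. The multiclass hinge loss already needs one for Fisher-consistency (Liu, 2007).

## 4. Statistical Learning Theory

### 4.1 Theory

Let $f^*\in\mathcal F$ satisfy $V(f^*,Z)\le T$ almost surely, $e_V(f^*,\bar f)\ge0$, and
$$E\{V(f^*,Z)-V(\bar f,Z)\}^2\le c_2\,e_V(f^*,\bar f)^\beta.$$
The last condition is Assumption B at $f^*$ for the trivial pruning.

**Theorem 1** *Let $\mathcal S$ be any pruning that satisfies Assumptions A–C, and put*
$$\delta_n^2=\varepsilon_n^2+e_V(f^*,\bar f)+\lambda J(f^*)+P(X\notin S_0).$$
*There are $c_4,c_5>0$, depending only on $T$ and $c_2$, such that for every $\tau\ge1$,*
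$$P\big(e(\hat f,\bar f)\ge c_1(8T\tau\delta_n^2)^\alpha\big)\le c_4\exp\big(-c_5\,n(\tau\delta_n^2)^{2-\beta}\big).$$

**Corollary 1** *In the setting of Theorem 1, $Ee(\hat f,\bar f)\le c\,\delta_n^{2\alpha}$.*

The trivial pruning recovers Theorem 2 of WSP up to constants, with the boundedness of the comparison losses made explicit. Since $\hat f$ does not depend on $\mathcal S$, it obeys the bound for the best pruning. Passing to a smaller loss follows the truncation argument of Shen and Wang (2007). What is new is the pruned loss, which keeps the moment conditions and has much smaller entropy.

Let $\mathcal G(r)=\{\xi_f:f\in\mathcal F,\ \lambda J(f)\le r\}$, and let $\mathcal F_t(r)$ be the set of $t$th components of these $f$. Write $H_B$ for $L_2(P)$ entropy with bracketing and $H_\infty$ for sup-norm entropy.

**Lemma 2** *If $v$ is 1-Lipschitz and $2\sum_tu_t^2\le u^2$, then*
$$H_B(u,\mathcal G(r))\le\sum_{t=1}^KH_B\big(u_t,\mathcal F_t(r)I_{S_{par(t)}}\big),\qquad H_\infty(u,\mathcal G(r))\le\sum_{t=1}^KH_\infty\big(u/2,\mathcal F_t(r)I_{S_{par(t)}}\big).$$

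Because $K\le2c(\mathcal H)$, the choice $u_t=u/\sqrt{2K}$ is never worse than Lemma 2 of WSP.

### 4.2 Gaussian Kernels and the Role of $\mathcal H$

From now on $v$ is the hinge or ψ loss and $S$ is bounded. Let $\mathcal K(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$. The scores are $f_t=b_t+g_t$ with free intercepts $b_t$, and $J(f)=\frac12\sum_t\|g_t\|_{\mathcal K}^2$. Assume $\sigma,\lambda\in(0,1]$, and put $\ell=\log(nk/\lambda)$.

Partition $\mathbb R^q$ into a grid of cubes $Q$ of side $\sigma$, and define
$$N_Q=\sum_{j:\,S_j\cap Q\ne\emptyset}(|chi(j)|-1),\qquad N_\sigma=\sum_QN_Q.$$

**Corollary 2** *For the Gaussian kernel, Assumption C holds with*
$$\varepsilon_n^2=c\,\big(N_\sigma\ell^{q+1}/n\big)^{1/(2-\beta)}.$$

On $S=[0,1]^q$ the trivial pruning has $N_\sigma\asymp(k-1)\sigma^{-q}$. For the Bayes pruning with Jordan measurable regions,
$$\sigma^qN_\sigma\longrightarrow\sum_{j\in\mathcal N}(|chi(j)|-1)\,\mathrm{vol}(\bar S_j)=\int_Sk_{\bar d(x)}\,dx\qquad(\sigma\to0).$$
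The limit is $\log_2k$ for a complete binary tree and $k-1$ for a flat one. The next theorem shows that the estimator can incur this cost on every tree.

**Theorem 2** *There is $c_6=c_6(q)$ with the following property. Let $n\ge4$. Take any tree $\mathcal H$, leaves $y_1,\dots,y_L$ (repetitions allowed) with $N=\sum_ik_{y_i}\le n$, and cubes $Q_1,\dots,Q_L$ at mutual distance at least $c_6\sigma\sqrt{\log n}$. Put $\lambda_0=1/(c_6kn^{10})$. Some distribution supported in these cubes, with $\bar\eta\ge3/4$ and $\bar d=y_i$ on $Q_i$, satisfies both statements below.*

*(a) For every $\lambda\le\lambda_0$, the estimator trained on $\mathcal H$ has $Ee(\hat f,\bar f)\ge N/(64n)$.*

*(b) Let $\mathcal H'$ be any tree with the same leaves and with comparison counts $k'_y$. The estimator trained on $\mathcal H'$ with $\lambda=\lambda_0$ has*
$$Ee(\hat f,\bar f)\le c\,n^{-1}\log^{q+1}(nk)\sum_ik'_{y_i}.$$

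Here $N=N_\sigma$ for the Bayes pruning, so Corollary 2 with $\beta=1$ is sharp up to logarithms. Now take $\mathcal H$ flat and $\mathcal H'$ complete binary. With the same data, kernel and $\lambda$, the regret of the flat method is larger by a factor of order at least $k/\log^{q+2}(nk)$.

The lower bound arises from fitting isolated noisy labels inside the Bayes regions. If the density is bounded below, a mild penalty controls this effect. Let $3Q$ be the union of $Q$ and its neighbors, and call $Q$ *inner* if $3Q\subset S$ and $\bar d$ is constant on $3Q$.

**Theorem 3** *Consider HPSI on $S=[0,1]^q$, with bounded noise and a density of $X$ that is at least $c_0$. Let $\mathcal S$ be admissible with $S_0=S$. Let $m\ge1$ bound $N_Q$ over the inner cubes, and put $D=m\ell^{q+1}$. There is $c_7$ such that, if*
$$n\sigma^q\ge c_7D\qquad\text{and}\qquad\lambda\ge c_7\frac Dn\Big(\frac D{n\sigma^q}\Big)^{4/q},\tag{4}$$
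*then for every $f^*\in\mathcal F$,*
$$Ee(\hat f,\bar f)\le c\Big\{e_V(f^*,\bar f)+\lambda J(f^*)+\frac{\ell^{q+1}}n\sum_{Q\text{ not inner}}N_Q\Big\}.$$

Blaschzyk and Steinwart (2022) separate boundary and interior cells for SVMs trained cell by cell, whereas Theorem 3 concerns one global fit. Its proof also uses an idea of Cabannes and Vigogna (2023): a smooth score cannot err at a point without incurring surrogate risk nearby.

### 4.3 Theoretical Examples

Throughout this section, $S=[0,1]^q$ and $\bar\eta\ge3/4$. Lemma 1 then applies to the Bayes pruning with $\alpha=\beta=1$.

**Linear learning:** Let $f_t=b_t+w_t^Tx$ and $J(f)=\frac12\sum_t\|w_t\|^2$. Let $\mathcal T\subset\mathcal N$ be nonempty and closed under taking ancestors. Put $S_0=\{x:par(\bar d(x))\in\mathcal T\}$ and $S_j=\bar S_j\cap S_0$, so that $S_j$ is empty for $j\notin\mathcal T$. After the intercepts are bounded as in Lemma 3 below, each remaining score has entropy $O(\ell)$ at radii of order $1/n$. Lemma 2 and Corollary 1 give
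$$Ee(\hat f,\bar f)\le c\Big[e_V(f^*,\bar f)+\lambda J(f^*)+\min_{\mathcal T}\Big\{\frac\ell n\sum_{j\in\mathcal T}|chi(j)|+P\big(par(\bar d(X))\notin\mathcal T\big)\Big\}\Big].$$
The minimum has the form of the cost-complexity criterion of Breiman et al. (1984). It can be small even when $k>n$.

**Gaussian kernel learning:** Let $q\ge2$, and let $\mathcal H$ be a complete binary tree with leaves $1,\dots,k$ in order. Write $x=(x_{(1)},x')$, and fix $s\ge1$ and $A\ge2$. Let $\mathcal P$ consist of the distributions with $\bar\eta\ge3/4$, a density in $[1/A,A]$, and
$$\bar d(x)=i\quad\text{when}\quad\phi_{i-1}(x')\le x_{(1)}<\phi_i(x').$$
Here $\phi_0=-\infty$, $\phi_k=\infty$, and $\phi_1\le\dots\le\phi_{k-1}$ have Hölder norm of order $s$ at most $A$. For $k\ge4$, the example of WSP belongs to $\mathcal P$, with $q=2$ and $\phi_i=i/k$.

**Corollary 3** *Let $k\le n$. For the values of $(\sigma,\lambda)$ given in the proof, (a)–(c) hold uniformly over $\mathcal P$.*

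*(a) HSVM has $Ee(\hat f,\bar f)\le c\,(k^q/n)^{1/(q+1)}\log^{q+2}n$.*

*(b) If $k\ge n^{1/(s+q-1)}$, HPSI has $Ee(\hat f,\bar f)\le c\,k\,n^{-s/(s+q-1)}\log^{q+2}n$.*

*(c) If $q=2$ and $s\ge3/2$, then for every $k$, HPSI has $Ee(\hat f,\bar f)\le c\,k\,(n^{-1}\log^4n)^{s/(s+1)}$.*

*(d) If $k\le n^{s/(s+q-1)}$, every learning method has expected regret at least $c\,k\,n^{-s/(s+q-1)}$ for some member of $\mathcal P$.*

We ignore logarithms in the following comparison. In their example, WSP obtain $kn^{-1/4}$ for HSVM. Modern Gaussian entropy estimates without pruning give $kn^{-1/3}$, and (a) gives $k^{2/3}n^{-1/3}$.

For HPSI over $\mathcal P$, the unpruned bound $k\sigma^s+k\sigma^{-q}/n$ yields $kn^{-s/(s+q)}$. Parts (b) and (c) improve this by a power of $n$. By (d), they are optimal in both $k$ and $n$.

## 5. Discussion

Each score of a large margin hierarchical classifier needs to be controlled only where its parent competes for the Bayes decision. For narrow kernels and a dominating class, the size of the tree is thereby replaced by the number of comparisons along a path.

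The results have limits. As in WSP, they concern global minimizers of (2). Pruning brings no gain for linear scores with equally likely Bayes classes. Theorem 2 is a lower bound for weakly regularized fits, and does not exclude a better result for the flat method after retuning. Minimax optimality of HPSI for small $k$ is not established when $q\ge3$ or $s<3/2$.

## Appendix A.

The following conditions are those of WSP, written for the pruned loss.

**Assumption A:** For some $\alpha,c_1>0$ and all $f\in\mathcal F$, $e_{\mathcal S}(f)\ge0$ and $e(f,\bar f)\le c_1e_{\mathcal S}(f)^\alpha$.

**Assumption B:** For some $\beta\in[0,1]$, $c_2>0$ and all $f\in\mathcal F$, $E\xi_f^2\le c_2e_{\mathcal S}(f)^\beta$.

**Assumption C:** The number $\varepsilon_n$ satisfies $n\varepsilon_n^{2(2-\beta)}\ge1$, and
$$\int_{r/c_3}^{c_3r^{\beta/2}}H_B^{1/2}(u,\mathcal G(r))\,du\le\frac{\sqrt n\,r}{c_3}\qquad\text{for }\varepsilon_n^2\le r\le8T.$$
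Here $c_3$ is a sufficiently large constant depending only on $T$ and $c_2$.

We use Theorem 5.11 of van de Geer (2000), specialized to bounded classes. There is an absolute constant $C$ with the following property. Suppose that $|g|\le T$ and $Eg^2\le R^2$ for all $g\in\mathcal G$, that $0<a\le\min(R,R^2/T)$, and that $\sqrt n\,a\ge C\int_{a/C}^RH_B^{1/2}(u,\mathcal G)\,du$. Then, in outer probability,
$$P\Big(\sup_{g\in\mathcal G}|(P_n-P)g|\ge a\Big)\le C\exp\big(-na^2/(CR^2)\big).\tag{5}$$

## Appendix B.

**Proof of Lemma 1:** (a) We prove the inequalities conditionally on $X=x$. Let $\hat y=d^H(f(x))$ and $\mu=1\wedge u_{min}(f(x),\hat y)\in[0,1]$. By (1), all other leaves have ψ-loss one. Hence
$$W:=V(f,z)-V(\bar f,z)=I(y=\bar d(x))-\mu I(y=\hat y),$$
and $\bar\eta-\eta_{\hat y}\le E(W\mid x)\le\bar\eta$. This proves $e\le e_V$, and also the other inequalities when $x\notin S_0$.

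Let $x\in S_0$, and let $w$ be the leaf of $\mathcal H_x$ at or above $\hat y$. Applying (1) in $\mathcal H_x$ gives
$$\xi_f(z)=I(y=\bar d(x))-\mu'I(y\in sub(w))\quad\text{for some }\mu'\in[0,1].\tag{6}$$
If $w$ is a leaf of $\mathcal H$, then $\mu'=\mu$ and $\xi_f=W$. Otherwise $x\notin S_w$, so $\eta_w\le\vartheta\bar\eta$. In that case
$$E(\xi_f\mid x)\ge(1-\vartheta)\bar\eta,\qquad E(W\mid x)\le\bar\eta,\qquad E(\xi_f^2\mid x)\le2\bar\eta.$$
The stated inequalities follow in both cases.

Now assume bounded noise. If $\hat y=\bar d(x)$, then $0\le W\le1$. Otherwise $E(W\mid x)\ge c_0$. Thus $E(W^2\mid x)\le E(W\mid x)/c_0$. Moreover, $E(W\mid x)\ge c_0/2$ whenever the Bayes leaf has margin at most $1/2$. Consequently
$$E(\xi_f^2\mid x)\le cE(\xi_f\mid x),\qquad E(\xi_f\mid x)\ge\tfrac12(1-\vartheta)c_0\ \text{ if }u_{min}(f(x),\bar d(x))\le\tfrac12.\tag{7}$$

(b) Put $h(x)=2\wedge(1-u_{min}(f(x),\bar d(x)))_+$ on $S_0$, and $h=1$ elsewhere. On $S_0$ the Bayes path is retained, so $\xi_f=h$ when $y=\bar d(x)$. For the other labels, (1) in $\mathcal H_x$ gives $-h\le\xi_f\le0$. Hence, everywhere,
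$$E(\xi_f\mid x)\ge(2\bar\eta-1)h,\qquad\xi_f^2\le2h.$$
Disagreement with $\bar d$ forces $h\ge1$, so $e(f,\bar f)\le Eh$. Finally, $Eh\le e_{\mathcal S}(f)/t+2ct^\kappa$ for all $t>0$, and we optimize over $t$. If $2\bar\eta-1\ge c_0$, then $Eh\le e_{\mathcal S}(f)/c_0$ directly. ∎

**Proof of Theorem 1:** Put $r_0=\tau\delta_n^2$ and $\rho(f)=e_{\mathcal S}(f)+\lambda J(f)$. By Assumption A, the event in question implies $e_{\mathcal S}(\hat f)\ge8Tr_0$. Since $e_{\mathcal S}\le T$, we may assume $r_0\le1$.

Let $\zeta=V(f^*,\cdot)-V(\bar f,\cdot)+2TI(x\notin S_0)$. By (2) and (3),
$$P_n\xi_{\hat f}+\lambda J(\hat f)\le P_n\zeta+\lambda J(f^*).\tag{8}$$
We have $|\zeta|\le3T$, $E\zeta+\lambda J(f^*)\le2Tr_0$ and $E\zeta^2\le cr_0^\beta$. By Bernstein's inequality, the right side of (8) is at most $4Tr_0$, except with probability $\exp(-cnr_0^{2-\beta})$.

Outside that exception, $\rho(\hat f)\ge8Tr_0$ implies $(P-P_n)\xi_{\hat f}\ge\rho(\hat f)/2$, and therefore $\rho(\hat f)\le4T$. Put $r_l=2^l\cdot8Tr_0$. For some $l\ge1$ with $r_l\le8T$, it follows that
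$$\sup_{\rho(f)\le r_l}(P-P_n)\xi_f\ge r_l/4.$$
Apply (5) with $a=r_l/4$ and $R^2=\max(c_2,4T^2)r_l^\beta$. Its hypotheses hold by Assumptions B and C, so this event has probability at most $C\exp(-cnr_l^{2-\beta})$. Since $nr_0^{2-\beta}\ge1$, summing over $l$ proves the theorem. ∎

**Proof of Corollary 1:** Integrate the tail bound over $\tau$, using $n\delta_n^{2(2-\beta)}\ge1$. ∎

**Proof of Lemma 2:** Suppose that $f_t^-\le f_t\le f_t^+$ on $S_{par(t)}$, and put $w_t=(f_t^+-f_t^-)I_{S_{par(t)}}$. In $u^{\mathcal S}$, replace each $f_t-f_{t'}$ first by $f_t^--f_{t'}^+$ and then by $f_t^+-f_{t'}^-$. This brackets $u^{\mathcal S}$ with width at most
$$\max_{t\ne t'}(w_t+w_{t'})\le\Big(2\sum_tw_t^2\Big)^{1/2}.$$
The map $T\wedge v$ is monotone and 1-Lipschitz, which gives the first bound. For the second, changing each $f_t$ by at most $u/2$ on $S_{par(t)}$ changes $\xi_f$ by at most $u$. ∎

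The next lemma collects facts about the Gaussian kernel. The entropy estimate for a single function is standard (Zhou, 2002; Hamm and Steinwart, 2021).

**Lemma 3** *(a) For $0<u\le1/2$ and each cube $Q$,*
$$H_\infty(u,\mathcal G(16)I_Q)\le cN_Q\log^{q+1}\big(k/(\lambda u)\big).$$

*(b) Choose $z_Q$ in the closure of $3Q$ for finitely many cubes. Let $\pi_Q$ be polynomials of bounded degree in $(x-z_Q)/\sigma$, with Euclidean coefficient norms $|\pi_Q|$. For each fixed multi-index $\nu$,*
$$\Big\|\sum_Q\pi_Q\,\mathcal K(z_Q,\cdot)\Big\|_{\mathcal K}^2\le c\sum_Q|\pi_Q|^2,\qquad\sum_Q\big(\sigma^{|\nu|}\partial^\nu g(z_Q)\big)^2\le c\|g\|_{\mathcal K}^2.$$

**Proof:** Rescale so that $\sigma=1$.

(a) We have $|g_t|\le\|g_t\|_{\mathcal K}\le B:=\sqrt{32/\lambda}$. The function $\xi_f$ depends only on sibling differences clipped to $[-1,1]$. Sort the intercepts within each sibling group, and shrink every gap larger than $2B+1$ to that value. This preserves the clipped differences. After translating each group, we may assume $0\le b_t\le K(2B+1)$.

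With the origin in $Q$,
$$g_t(x)=e^{-\|x\|^2/2}\sum_\nu a_\nu\frac{x^\nu}{\sqrt{\nu!}},\qquad\sum_\nu a_\nu^2=\|g_t\|_{\mathcal K}^2$$
(Steinwart et al., 2006). On $Q$, the terms with $|\nu|\ge d$ contribute at most $B(\sum_{l\ge d}q^l/l!)^{1/2}\le Be^{2q}2^{-d}$. Take $d$ of order $\log(B/u)$. Discretize the intercept and the at most $d^q$ remaining coefficients, whose basis functions are bounded by one. This costs $c\log^{q+1}(k/(\lambda u))$ per score. At most $2N_Q$ scores affect $\xi_f$ on $Q$, so Lemma 2 gives (a).

(b) Let $\varphi_Q=\partial_z^\nu\mathcal K(z,\cdot)|_{z=z_Q}$. The Gram matrix of these functions has entries bounded by $ce^{-\|z_Q-z_{Q'}\|^2/4}$, so its absolute row sums are bounded. Hence $\|\sum a_Q\varphi_Q\|_{\mathcal K}^2\le c\sum a_Q^2$. Expanding $\pi_Q$ in Hermite polynomials gives the first inequality. The second is the adjoint bound, since $\langle g,\varphi_Q\rangle_{\mathcal K}=\partial^\nu g(z_Q)$. ∎

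**Proof of Corollary 2:** Combine the covers in Lemma 3(a) over all cubes. For $r\le8T\le16$ and $u\ge1/(c_3n)$, this gives $H_B(u,\mathcal G(r))\le cN_\sigma\ell^{q+1}$. For $r\ge1/n$, the integral in Assumption C is therefore at most $cr^{\beta/2}(N_\sigma\ell^{q+1})^{1/2}$. The stated $\varepsilon_n$ follows. ∎

The next two constructions use a simple observation. Sibling differences of each $\theta_y$ lie in $[-1,1]$. Thus, if $f(x)=\sum_y\omega_y\theta_y$ with $\omega_y\ge0$ and $\sum_y\omega_y\le1$, then
$$V(f,z)\le T,\qquad V(f,z)-V(\bar f,z)\le2(1-\omega_{\bar d(x)}).\tag{9}$$

**Proof of Theorem 2:** Let $z_i$ be the center of $Q_i$. There are $k_{y_i}$ siblings $w$ of nodes in $path(y_i)$. For each, choose a leaf $y(w)\in sub(w)$ and a distinct point $x_{i,w}$ among $z_i+l\sigma n^{-2}(1,0,\dots,0)$, $1\le l\le k_{y_i}$.

Give $x_{i,w}$ mass $1/(2n)$, with labels $y_i$ and $y(w)$ having probabilities $3/4$ and $1/4$. Divide the remaining mass among the $z_i$, with label $y_i$. Let $S$ be this set of atoms.

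(a) Suppose that an atom receives its two labels $n_1$ and $n_2$ times. By (1), its total loss is at least $T\min(n_1,n_2)$. Equality holds if a majority label has margin $1$ and the other has margin $-1$. Let $\Lambda$ be the sum of these minima divided by $n$.

Put $\epsilon_{i,w}=1$ if $y(w)$ has a strict majority at $x_{i,w}$, and $\epsilon_{i,w}=-1$ otherwise. Define a polynomial score vector $\pi^i$ as follows. At each sibling $w$ of a node in $path(y_i)$, set
$$\pi^i_w(x)=1+\epsilon_{i,w}-2n^4\|x-x_{i,w}\|^2/\sigma^2.$$
Set $\pi^i_t=1$ on $path(y_i)$ and on the nodes of $path(y(w))$ strictly below $w$. All other components are zero.

The function $\pi^i_w$ is nonpositive at every atom of $Q_i$ other than $x_{i,w}$. Hence, at $x_{i,w}$, the labels $y(w)$ and $y_i$ have margins exactly $\epsilon_{i,w}$ and $-\epsilon_{i,w}$. At $z_i$, the label $y_i$ has margin at least one.

Let $f=\sum_i\pi^i\mathcal K(z_i,\cdot)$. At the atoms of $Q_i$ we have $\mathcal K(z_i,\cdot)\ge1-1/(8n)$. For large $c_6$, the other cubes together change each score there by at most $1/(16n)$. Thus $P_nV(f,\cdot)\le\Lambda+1/(4n)$. Lemma 3(b) gives $J(f)\le ckn^9$, so $\lambda J(f)\le1/(4n)$ for large $c_6$. Therefore
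$$P_nV(\hat f,\cdot)\le\Lambda+1/(2n).$$

If $x_{i,w}$ is observed exactly once, with label $y(w)$, the loss of $\hat f$ there is consequently at most $1/2$. Then $\hat f$ predicts $y(w)$ at that atom, which adds $1/(4n)$ to the regret. This occurs with probability $\frac18(1-\frac1{2n})^{n-1}\ge\frac1{16}$. Summing over the $N$ atoms proves (a).

(b) On $\mathcal H'$, take $f^*=(1-1/n)\sum_i\mathcal K(z_i,\cdot)\theta_{y_i}$. At each atom the weights sum to at most one, and the Bayes weight is at least $1-2/n$. By (9), $V(f^*,\cdot)\le T$ and $e_V(f^*,\bar f)\le4/n$. Also $J(f^*)\le ckn$. The Bayes pruning has $N_\sigma=\sum_ik'_{y_i}$, so Lemma 1 and Corollaries 1 and 2 apply. ∎

**Proof of Theorem 3:** Comparison with $f=0$ gives $\lambda J(\hat f)\le1$. For each cube meeting $S$, take a sup-norm $1/n$-net of $\mathcal G(1)I_Q$ consisting of members of that class. There are at most $2^qn$ such cubes, and each has $N_Q\ge1$. Use Lemma 3(a), the first part of (7), Bernstein's inequality and a union bound. With probability at least $1-1/n$,
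$$P_n(\xi_fI_Q)\ge\tfrac12P(\xi_fI_Q)-cN_Q\ell^{q+1}/n\tag{10}$$
for all these $Q$ and all $f$ with $\lambda J(f)\le1$. Work on this event, and write $\xi=\xi_{\hat f}$.

Call an inner cube *bad* if it contains a point with $u_{min}(\hat f(x),\bar d(x))\le0$, and let $n_b$ count the bad cubes. Let $U$ be the union of the non-inner cubes and of $3Q$ over all bad $Q$. Outside $U$ the prediction is the Bayes leaf, and $\xi\ge0$ by (6). The conditional form of Lemma 1(a) and (10) therefore give
$$(1-\vartheta)e(\hat f,\bar f)\le P(\xi I_U),\qquad P_n\xi\ge\tfrac12P(\xi I_U)-c\Gamma-cDn_b/n,\tag{11}$$
where $\Gamma=n^{-1}\ell^{q+1}\sum_{Q\text{ not inner}}N_Q$.

To bound $n_b$, put $M_Q=\sigma^2\max_t\sup_{3Q}\|\nabla^2\hat f_t\|_{op}$ and fix $M\ge1$. By Lemma 3(b), $\sum_QM_Q^2\le cJ(\hat f)$. So at most $cJ(\hat f)/M^2$ cubes have $M_Q>M$.

Let $Q$ be bad with $M_Q\le M$. Some comparison $h=\hat f_t-\hat f_{t'}$ on its Bayes path has $h(x_0)\le0$ at a point $x_0\in Q$. Taylor's formula gives $h\le1/2$ on the half-ball
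$$\{x:\ \|x-x_0\|\le\sigma/\sqrt{2M},\ \langle\nabla h(x_0),x-x_0\rangle\le0\}\subset3Q.$$
By (7) and the density bound, $P(\xi I_{3Q})\ge c\sigma^qM^{-q/2}$. The sets $3Q$ overlap at most $3^q$ times, and $E(\xi\mid x)\ge0$. Hence
$$n_b\le cJ(\hat f)/M^2+cM^{q/2}\sigma^{-q}P(\xi I_U).$$

Choose $M=(n\sigma^q/(c'D))^{2/q}$ with $c'$ large, and then choose $c_7$ large. By (4), $M\ge1$, and the term $cDn_b/n$ in (11) is at most $\lambda J(\hat f)+\frac14P(\xi I_U)$. Combining (11) with (8) yields
$$\tfrac14(1-\vartheta)e(\hat f,\bar f)\le P_n\{V(f^*,\cdot)-V(\bar f,\cdot)\}+\lambda J(f^*)+c\Gamma.$$
Off the event (10), this holds after adding $2$ to the right side. Take expectations. The extra $2/n$ is absorbed because the cubes at the edge of $S$ are not inner, so $\Gamma\ge1/n$. ∎

**Proof of Corollary 3:** Use the Bayes pruning. The sets $\bar S_j$ of a given depth partition $S$. The boundary of each lies in $\partial S$ and two Lipschitz graphs, and so comes within $c\sigma$ of at most $c\sigma^{1-q}$ cubes. Also, $N_Q$ is at most $\log_2k$ times the number of Bayes classes meeting $Q$. Thus we may take $m=\log_2k$, and
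$$N_\sigma\le\sigma^{-q}\log_2k+ck\sigma^{1-q},\qquad\sum_{Q\text{ not inner}}N_Q\le ck\sigma^{1-q}\log_2k.\tag{12}$$

(a) We may assume $k^q\le n$. Let
$$f^*=(2\pi\sigma^2)^{-q/2}\int_S\mathcal K(z,\cdot)\,\theta_{\bar d(z)}\,dz,$$
so that $J(f^*)\le\sigma^{-q}\log_2k$. The probability that $X$ lies within distance $t$ of the complement of its Bayes region is at most $ckt$. By (9), $V(f^*,\cdot)\le2$ and $e_V(f^*,\bar f)\le ck\sigma$. Apply Corollaries 1 and 2 with $\sigma=(kn)^{-1/(q+1)}$ and $\lambda=1/n$.

(b) For $j\in\mathcal N$, let $\gamma_j(x)=x_{(1)}-\phi_i(x')$, where $\phi_i$ separates the two subtrees of $j$. Choose one point $z\in Q\cap\bar S_j$ for every cube meeting $\bar S_j$. Give the left child the score zero, and the right child the score $F_j=\sum_z\pi_z\mathcal K(z,\cdot)$, where

- $\pi_z$ is $\sigma^{-s}$ times the Taylor polynomial of $\gamma_j$ at $z$ of degree $\lceil s\rceil-1$, if $|\gamma_j(z)|\le A_2\sigma$;
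- $\pi_z=A_1\,\mathrm{sign}\,\gamma_j(z)$ otherwise.

Fix $x\in\bar S_j$. The Taylor remainders contribute at most $c\sum_z(\|x-z\|/\sigma)^s\mathcal K(z,x)\le c''$, where $c''$ does not depend on $A_1$ or $A_2$. Set $A_1=e^{q/2}(c''+2)$.

A term of the second kind whose sign differs from that of $\gamma_j(x)$ has $\|x-z\|\ge A_2\sigma/c$. For large $A_2$, such terms total at most one, and none comes from the cube containing $x$. The point $z$ in that cube has $\mathcal K(z,x)\ge e^{-q/2}$. Therefore
$$F_j(x)\,\mathrm{sign}\,\gamma_j(x)\ge e^{-q/2}\min\big(A_1,\sigma^{-s}|\gamma_j(x)|\big)-c''-1.$$
This is at least one when $|\gamma_j(x)|\ge A_1\sigma^s$. So the resulting $f^*$ gives the Bayes leaf margin at least one outside a set of probability $ck\sigma^s$.

Each $F_j$ has at most $c\sigma^{1-q}$ terms of the first kind, with $|\pi_z|\le c\sigma^{1-s}$. By Lemma 3(b),
$$e_V(f^*,\bar f)\le ck\sigma^s,\qquad J(f^*)\le c\,(k\sigma^{3-q-2s}+N_\sigma).\tag{13}$$
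Take $\sigma=n^{-1/(s+q-1)}$ and $\lambda=\sigma^{q+3s}$. Then $\lambda J(f^*)\le ck\sigma^s$. Since $k\sigma\ge1$, (12) gives $N_\sigma/n\le ck\sigma^s\log n$. Corollaries 1 and 2 prove (b).

(c) Take $\sigma=(A_3n^{-1}\log^4n)^{1/(s+1)}$ and $\lambda=\sigma^{3s-1}$, with $A_3$ large. The claim is trivial if $\sigma>1$. Otherwise $\ell\le c\log n$ and $D/n\le(c/A_3)\sigma^{s+1}$, so (4) holds. Theorem 3, (12) and (13) give
$$Ee(\hat f,\bar f)\le c\,\big(k\sigma^s+\sigma^{3s-3}\log_2k+k\sigma^{3s-2}\big)\le ck\sigma^s,$$
because $3s-3\ge s$.

(d) We use the usual boundary perturbation argument (Mammen and Tsybakov, 1999). Let $X$ be uniform and $Y=\bar d(X)$. Put $h=1/\lceil n^{1/(s+q-1)}\rceil$, and divide $[0,1]^{q-1}$ into cubes of side $h$. Start from $\phi_i=i/k$. Independently for each $i$ and each cube, add with probability $1/2$ a rescaled copy of a fixed smooth nonnegative bump, of height $ah^s$ and supported in that cube.

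For small $a\le1/2$, all these distributions lie in $\mathcal P$. The regions under the possible bumps are disjoint, since $h^s\le1/k$. Each has volume at most $1/(2n)$, and their total volume is at least $ckh^s$.

A given region contains no observation with probability at least $1/2$. In that case the presence of its bump is independent of the data, so any method errs at each of its points with probability at least $1/2$. The Bayes error is zero, and hence the average regret is at least $ckh^s$. ∎
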